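\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cO}{\mathcal O}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\cM}{\mathcal M}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{hyp}[theorem]{Hypothesis}
\numberwithin{equation}{section}

\title[Concentration of the eigenmatrix]{Eigenvectors of Sample Covariance Matrices with Smooth Entries: Poincar\'e inequality and nonlinear fluctuations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2010]{15B52; 60E15; 60F05}

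\begin{document}

\begin{abstract}
We ask whether the eigenmatrix of a sample covariance matrix concentrates like a Haar matrix. Let $V_n$ be an $n\times m$ matrix of i.i.d.\ real standardized entries, with $n/m\to y\in(0,1)$, and let $U_n=(u_{ij})$ be an eigenmatrix of $X_n=(1/m)V_nV_n^T$. Suppose that the entries have a density $e^{-W}$ with $W''$ bounded and continuous, and satisfy a logarithmic Sobolev inequality. We prove that $U_n$, taken modulo the signs of its columns, satisfies a Poincar\'e inequality with a constant of the Haar order $1/n$, up to an exponentially small remainder. Hence every $1$-Lipschitz function of it concentrates exponentially at scale $n^{-1/2}$. For bounded lattice entries this is false: some such function fluctuates at scale at least $n^{-1/4}$. As an application, for the smooth entries above we prove that
$$
\Big(\frac1n\sum_{i\le ns,\ j\le nt}\big(f(\sqrt n\,u_{ij})-\E f(\sqrt n\,u_{ij})\big)\Big)_{(s,t)\in[0,1]^2}
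$$
converges to a multiple of the Brownian sheet whenever $f$ is even, is $C^1$ with polynomially bounded derivative, and is orthogonal to the second Hermite polynomial. In contrast with the case $f(x)=x^2$, the limit does not depend on the fourth moment of the entries.

\vspace{0.3cm}
\noindent\textsc{Keywords and phrases.} Sample covariance matrices; Eigenvectors; Haar measure; Poincar\'e inequality; Concentration of measure; Brownian sheet.
\end{abstract}

\maketitle

\section{Introduction}

Let $V_n$ be an $n\times m$ matrix of i.i.d.\ real variables with mean $0$ and variance $1$. Write
$$X_n=\frac1mV_nV_n^T=U_n\diag(\lambda_1,\dots,\lambda_n)U_n^T,\qquad\lambda_1\le\dots\le\lambda_n.$$
For Gaussian entries, the eigenmatrix $U_n=(u_{ij})$ is Haar distributed on the orthogonal group $\cO(n)$, up to the signs of its columns. Two lines of work describe what remains of this for other entries.

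The first concerns quadratic statistics and goes back to Silverstein \cite{Sil}. For a Haar matrix, Donati-Martin and Rouault \cite{DR} proved that
\begin{equation}\label{Bn}
B^n_{s,t}=\frac1{\sqrt2}\sum_{i\le ns,\ j\le nt}\Big(u_{ij}^2-\frac1n\Big)
\end{equation}
converges to the bivariate Brownian bridge. Benaych-Georges \cite{BG} studied this process for Wigner matrices, and Bouferroum \cite{Bou} for $X_n$. They found that its possible limit depends on the fourth moment of the entries. For later results on quadratic statistics, see Bao-Pan-Zhou \cite{BPZ}, Yang \cite{Yang} and Cipolloni-Erd\H os-Schr\"oder \cite{CES}.

The second line allows general test functions, but of few coordinates: see Knowles-Yin \cite{KY}, Tao-Vu \cite{TV}, Bourgade-Yau \cite{BY}, Marcinek-Yau \cite{MY} and Ding-Li-Yang \cite{DLY}. For smooth generalized Wigner matrices, Benigni and Lopatto \cite{BL} recently obtained joint normality of up to $n^{1/2-\epsilon}$ of the $n^2$ coordinates. Their paper also treats extreme coordinates.

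Haar measure has a basic property which belongs to neither line. By Gromov and Milman \cite{GM}, \emph{every} $1$-Lipschitz function of a uniform rotation concentrates at scale $n^{-1/2}$. The eigenvalues of $X_n$ inherit concentration from the entries, because they are Lipschitz functions of the matrix (Guionnet-Zeitouni \cite{GZ}). As is pointed out in the introduction of \cite{Bou}, eigenvectors are far more sensitive to the entries than eigenvalues are. In fact, the squared gradient of $F(U_n)$ with respect to $V_n$ contains inverse squared eigenvalue gaps, whose expectation is infinite even in the real Gaussian case. This suggests the following question.
\begin{center}
\emph{Do arbitrary Lipschitz functions of $U_n$ nevertheless concentrate at the Haar scale?}
\end{center}

We show that they do for a class of smooth entry distributions, and that they do not for bounded lattice distributions. No moment matching is involved. We know of no earlier inequality of this kind for the whole eigenmatrix of a non-invariant ensemble with i.i.d.\ entries. We then use the inequality to study (\ref{Bn}) with the square replaced by a general even function. The centered process turns out to be universal once the quadratic component of that function is removed.

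The proof averages over rotations inside groups of consecutive singular vectors. It follows the two-scale approach to functional inequalities of Grunewald-Otto-Villani-Westdickenberg \cite{GOVW}, and the rotations are those which generate the eigenvector flow of \cite{BY}. Two points are specific to our problem. First, the curvature of the rotation group dominates the non-Gaussian part of the density, even for groups of macroscopic size. Second, a random shift of the boundaries between groups cancels the inverse gaps, so that no level repulsion estimate is needed.

Section \ref{sec2} states the results. Section \ref{sec3} reduces the Poincar\'e inequality to estimates on block averages, which are proved in Section \ref{sec4}. Section \ref{sec5} deals with lattice entries, and Section \ref{sec6} with nonlinear statistics.

\section{Main results}\label{sec2}

Throughout, $n/m\to y\in(0,1)$, the law of the entries does not depend on $n$, and $n$ is large enough. We write $|\cdot|$ for Euclidean and Hilbert-Schmidt norms and $\|\cdot\|$ for the operator norm. Lipschitz constants refer to $|\cdot|$, and gradients to the Riemannian metric that it induces. A function on $\cO(n)$ is called \emph{even} if it is unchanged when any column changes sign. The letter $N$ denotes a standard Gaussian variable.

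\begin{hyp}[Smooth entries]\label{H}
The entries have mean $0$, variance $1$ and a density $e^{-W}$, where $W\in C^2(\R)$ and $\sup|W''|<\infty$. Their law satisfies a logarithmic Sobolev inequality.
\end{hyp}

The last condition holds if $W''\ge c>0$ outside a compact set \cite{BGL}. The hypothesis also covers the standardized sum of any bounded variable and an independent nondegenerate Gaussian \cite{Zim}. Thus every fourth moment in $(1,\infty)$ is allowed.

\begin{theorem}[Poincar\'e inequality and concentration]\label{th1}
Under Hypothesis \ref{H}, there are $C,c>0$, depending only on $W$ and $y$, such that every even Lipschitz function $F:\cO(n)\to\R$ satisfies
\begin{equation}\label{PI}
\Var F(U_n)\le\frac Cn\,\E|\nabla F(U_n)|^2+Ce^{-cn}\Lip(F)^2 .
\end{equation}
If $\Lip(F)\le1$, then for all $t\ge0$,
\begin{equation}\label{conc}
\bbP\big(|F(U_n)-\E F(U_n)|>t\big)\le Ce^{-c\sqrt n\,t}.
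\end{equation}
\end{theorem}

\begin{theorem}[Failure for lattice entries]\label{th2}
Suppose instead that the entries have mean $0$ and variance $1$, are bounded, and take values in an arithmetic progression. Then there are $c>0$ and even $1$-Lipschitz functions $F_n$ such that $\Var F_n(U_n)\ge cn^{-1/2}$, for every measurable choice of $U_n$.
\end{theorem}

\begin{theorem}[Nonlinear fluctuations]\label{th3}
Assume Hypothesis \ref{H}. Let $f\in C^1(\R)$ be even, with $f'$ of polynomial growth, and set
$$B^{n,f}_{s,t}=\frac1n\sum_{i\le ns,\ j\le nt}\big(f(\sqrt n\,u_{ij})-\E f(\sqrt n\,u_{ij})\big).$$
The sequence $(B^{n,f})$ is tight in the Skorokhod space $D([0,1]^2)$. If $\E[(N^2-1)f(N)]=0$, it converges in distribution to the centered continuous Gaussian process with covariance
$$\Var f(N)\cdot\min\{s,s'\}\min\{t,t'\}.$$
\end{theorem}

\begin{rem}[Inverse participation ratios]
Take $f(x)=x^4-6x^2+3$ and use $\sum u_{ij}^2=n$. Under Hypothesis \ref{H}, we find that $n\sum_{i,j}(u_{ij}^4-\E u_{ij}^4)$ converges to $\mathcal N(0,24)$. For $f(x)=x^2$, the theorem gives tightness of (\ref{Bn}) for these entries. In \cite{Bou}, tightness required twelve matching moments and an unproved comparison hypothesis.
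\end{rem}

\begin{rem}[Moments cannot replace smoothness]
The vector of the first $l$ Gaussian moments is interior to the convex hull of the curve $(x,\dots,x^l)$. It is therefore a convex combination of finitely many points of the curve with rational $x$. So Theorem \ref{th2} applies to laws matching any prescribed number of Gaussian moments.
\end{rem}

\begin{rem}[Scope]
The order $1/n$ in (\ref{PI}) is optimal, as the functions $|u_{ij}|$ and Lemma \ref{gauss} show. We do not prove the Gaussian tails known for Haar measure, and we do not compute the centering in Theorem \ref{th3}. Complex entries and the case $y=1$ are not treated. For $y>1$, Proposition \ref{frames} applied to $V_n^T$ gives Theorem \ref{th1} for functions of the $m$ eigenvectors with nonzero eigenvalue.
\end{rem}

\section{Outline of the proof of Theorem \ref{th1}}\label{sec3}

We use the following notation.
\begin{itemize}
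\item $Y=V_n/\sqrt m$. By tensorization, its law satisfies logarithmic Sobolev and Poincar\'e inequalities with constant $C/n$.
\item $w(x)=W(x)-x^2/2$ and $\kappa=\sup|w''|$. We set
$$\Psi(Y)=\frac1m\sum_{i,l}w(\sqrt m\,Y_{il}),\qquad Z=\nabla\Psi(Y)=\Big(\frac{w'(\sqrt m\,Y_{il})}{\sqrt m}\Big).$$
The map $Y\mapsto Z$ is $\kappa$-Lipschitz, and $|Z|\le C\sqrt n+\kappa|Y|$.
\item $\mu$ is the limiting distribution of the singular values of $Y$. It is supported on $[a,b]=[1-\sqrt y,1+\sqrt y]$ and has a density $\rho(x)\asymp\sqrt{(x-a)(b-x)}$. The quantile $\gamma_j\in[a,b]$ is defined by $\mu([a,\gamma_j])=j/n$.
\end{itemize}

\subsection{From matrices to singular frames}
Let $\cM$ be the manifold of triples $\xi=(U,R,\sigma)$, where $U\in\cO(n)$, $R$ is an $m\times n$ matrix with $R^TR=I$, and $\sigma\in\R^n$. Write $u_j,r_j$ for the columns of $U,R$, and put
$$\Sigma=\diag(\sigma),\qquad Y(\xi)=U\Sigma R^T,\qquad\Theta(\xi)=\tfrac12(U^TZR+R^TZ^TU).$$
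Functions of $Y$ are also viewed as functions of $\xi$. The group $\cO(n)$ acts isometrically on $\cM$ by $\xi h=(Uh,Rh,\sigma)$. A function on $\cM$ is \emph{even} if it is invariant under diagonal sign matrices.

We obtain a Gaussian matrix $Y(\xi)$ by taking $U,R,\sigma$ independent, with $U,R$ uniform and $\sigma$ distributed as the increasing Gaussian singular values. Reweight this law by $e^{-m\Psi}$ and normalize. From now on $\xi$ has the resulting law. Then $Y(\xi)$ has the law of $V_n/\sqrt m$, and $U$ is an eigenmatrix of $YY^T$. We write $\E_\sigma$ for the conditional expectation given $\sigma$.

\begin{prop}[Poincar\'e inequality for frames]\label{frames}
Every even $C^1$ function $F$ on $\cM$ satisfies
$$\Var F\le\frac Cn\E|\nabla F|^2+Ce^{-cn}\sup\big(F^2+|\nabla F|^2\big).$$
\end{prop}

Let $E_{jk}=e_ke_j^T-e_je_k^T$, and let $D_{jk}$ be the derivative along $t\mapsto\xi e^{tE_{jk}}$. Then
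\begin{equation}\label{Djk}
D_{jk}u_j=u_k,\qquad D_{jk}u_k=-u_j,\qquad D_{jk}\Psi=2(\sigma_j-\sigma_k)\Theta_{jk}.
\end{equation}
A tangent vector to $\cM$ has the form $(UA,RB+R_\perp,\dot\sigma)$, with $A,B$ antisymmetric and $R^TR_\perp=0$. Its image $\dot Y$ has squared norm
$$\frac12\sum_{j<k}\Big[(\sigma_j-\sigma_k)^2(A+B)_{jk}^2+(\sigma_j+\sigma_k)^2(A-B)_{jk}^2\Big]+|\dot\sigma|^2+|R_\perp\Sigma|^2 .$$
By duality, if $a/2\le\sigma_1<\dots<\sigma_n$ and $G$ is a function of $Y$, then
\begin{equation}\label{grad}
|\nabla_YG|^2\le\sum_{j<k}\frac{(D_{jk}G)^2}{(\sigma_j-\sigma_k)^2}+C|\nabla G|^2 .
\end{equation}
Here $\nabla_Y$ is the Euclidean gradient and $\nabla$ is the gradient on $\cM$. Our task is to approximate $F$ by a function for which the first sum is under control.

\subsection{Block averages}
For an interval $J$ of length $|J|$, let $\Theta[J]$ be the principal submatrix of $\Theta$ indexed by the $j$ with $\dist(\sigma_j,J)\le|J|$.

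\begin{lemma}[Good set]\label{good}
There is $C_0$, depending only on $W$ and $y$, with the following property. Fix $\epsilon>0$ and finitely many intervals $J\subset[a,b]$ of positive length. There are a closed set $\cG$ of matrices and a smooth function $\chi(Y)\in[0,1]$ supported in $\cG$ such that
$$|\nabla_Y\chi|\le C,\qquad\bbP(\chi\ne1)\le Ce^{-cn},$$
and such that on $\cG$, for each of these intervals,
$$\max_j|\sigma_j-\gamma_j|\le\epsilon,\qquad\|Z\|\le C_0,\qquad\|\Theta[J]\|\le C_0\sqrt{\mu(J)}.$$
The constants $C,c$ may depend on $\epsilon$ and on the intervals.
\end{lemma}

Let $\cP=(I_1,\dots,I_q)$ be a partition of $\{1,\dots,n\}$ into consecutive blocks, and let $H=\prod_pSO(I_p)$ be the group of block diagonal rotations. Define a probability measure on $H$ and a function on $\cM$ by
$$\nu_\xi(dh)\propto e^{-m\Psi(\xi h)}\,dh,\qquad F_\cP(\xi)=\int_HF(\xi h)\,\nu_\xi(dh).$$
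The uniform law of $(U,R)$ is $H$-invariant. Therefore $F_\cP$ is the conditional expectation of $F$ given the orbit $\xi H$. It is $H$-invariant, and it is $C^1$ or even whenever $F$ is.

Fix a large integer $q$, and set $\delta=(b-a)/q$ and $a_p=a+p\delta$. Until the end of Section \ref{sec4}, $\cG$ and $\chi$ are given by Lemma \ref{good} for the intervals $J_p=[a_{p-1},a_p]$ and $\epsilon=\delta/8\le a/2$. Call a nondecreasing $\sigma$ \emph{regular} if $\max_j|\sigma_j-\gamma_j|\le\delta/8$. For $\tau\in(0,\delta/2)$, the $q-1$ points $a_1+\tau,\dots,a_{q-1}+\tau$ cut the singular values into $q$ groups; a value equal to a cut goes to the left. Let $\cP(\sigma,\tau)$ be the resulting partition of the indices.

\begin{prop}[Estimates for block averages]\label{blocks}
One can choose $q$, depending only on $W$ and $y$, so that the following holds. Let $F$ be a $C^1$ function on $\cM$ with $|F|,|\nabla F|\le1$, and put $\mathcal E=|\nabla F|^2+n^5\one_{\{\chi\ne1\}}$. For every regular $\sigma$, every $\cP=\cP(\sigma,\tau)$ and all $j\ne k$,
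\begin{equation}\label{three}
n\,\E_\sigma(F-F_\cP)^2+\E_\sigma|\nabla F_\cP|^2+n^2\,\E_\sigma(D_{jk}F_\cP)^2\le C\,\E_\sigma\mathcal E .
\end{equation}
The derivatives are taken with $\cP$ held fixed.
\end{prop}

Lemma \ref{good} and Proposition \ref{blocks} are proved in Section \ref{sec4}. We now deduce the theorem from them.

\subsection{Shifting the cuts}
\begin{proof}[Proof of Proposition \ref{frames}]
Replacing $F$ by $\chi F$ costs only terms of the size of the remainder. After normalizing, we may thus assume that $|F|,|\nabla F|\le1$ and that $F$ vanishes when $\sigma$ is not regular. Set
$$\widetilde F(\xi)=\frac2\delta\int_0^{\delta/2}F_{\cP(\sigma,\tau)}(\xi)\,d\tau=\sum_\cP\pi_\cP(\sigma)F_\cP(\xi).$$
The weights $\pi_\cP$ are Lipschitz functions of $\sigma$. By (\ref{three}),
\begin{equation}\label{close}
\E(F-\widetilde F)^2\le\frac Cn\E\mathcal E .
\end{equation}

\emph{Rotational derivatives.} We have $D_{jk}F_\cP=0$ unless $\cP$ separates $j$ from $k$. The set of $\tau$ for which this happens has measure at most $|\sigma_j-\sigma_k|$. Minkowski's inequality and (\ref{three}) give
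\begin{equation}\label{rot}
\E_\sigma(D_{jk}\widetilde F)^2\le C(\sigma_j-\sigma_k)^2\,n^{-2}\,\E_\sigma\mathcal E .
\end{equation}

\emph{The full gradient.} For almost every $\sigma$, the breakpoints of $\tau\mapsto\cP(\sigma,\tau)$ are distinct. Each $\sigma_j$ produces at most one of them, which moves with $\sigma_j$ at unit speed. Hence
$$\nabla\widetilde F=\sum_\cP\pi_\cP\nabla F_\cP+\frac2\delta\sum_jd_j\,\frac\partial{\partial\sigma_j},$$
where $d_j$ is either $0$ or the difference $F_\cP-F_{\cP'}$ for the two partitions adjacent to that breakpoint. Comparing both terms with $F$, we get $\E_\sigma d_j^2\le Cn^{-1}\E_\sigma\mathcal E$. There are $n$ such terms, in orthogonal directions, so
\begin{equation}\label{full}
\E|\nabla\widetilde F|^2\le C\,\E\mathcal E .
\end{equation}

\emph{Regularity.} We check that $\widetilde F$ is a Lipschitz function of $Y$. It vanishes unless $\sigma$ is regular. Two decompositions of a matrix with regular $\sigma$ differ by some $h\in\cO(n)$ commuting with $\Sigma$. If $\pi_\cP(\sigma)>0$, equal singular values lie in the same block of $\cP$. Then $h$ is the product of an element of $H$ and a sign matrix, and it preserves $F_\cP$. So $\widetilde F$ is a function of $Y$, and it is continuous because $\xi\mapsto Y(\xi)$ is proper.

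Where the singular values are simple, $\widetilde F$ is locally Lipschitz. The argument for (\ref{rot}) also gives the pointwise bound $|D_{jk}\widetilde F|\le C_n|\sigma_j-\sigma_k|$. By (\ref{grad}), $\nabla_Y\widetilde F$ is therefore bounded on this set. Its complement is the zero set of a nonzero polynomial, which a generic line meets finitely often. Thus $\widetilde F$ is globally Lipschitz.

\emph{Conclusion.} By (\ref{grad}), (\ref{rot}) and (\ref{full}), $\E|\nabla_Y\widetilde F|^2\le C\E\mathcal E$. The Poincar\'e inequality for $Y$ gives $\Var\widetilde F\le Cn^{-1}\E\mathcal E$. Together with (\ref{close}), this proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
The oscillation of $F$ is at most $2\sqrt n\Lip(F)$. So (\ref{PI}) follows from Proposition \ref{frames} for $C^1$ functions, after subtracting a constant. The law of $U$ is absolutely continuous, and left convolution on $\cO(n)$ extends (\ref{PI}) to Lipschitz functions.

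Now let $F$ be $1$-Lipschitz with median $0$, and let $p(t)=\bbP(F>t)$. For $t\ge0$, apply (\ref{PI}) to $\min\{1,(F-t)_+/\eta\}$:
$$\tfrac12\,p(t+\eta)\le\frac C{n\eta^2}\big(p(t)+ne^{-cn}\big).$$
Take $\eta^2=4C/n$ and iterate. This gives $p(t)\le2^{-t/\eta}+ne^{-cn}$. Since $p(t)=0$ for $t>2\sqrt n$, we get $p(t)\le Ce^{-c\sqrt nt}$ with new constants. The same holds for $-F$. In particular $|\E F|\le C/\sqrt n$, and (\ref{conc}) follows.
\end{proof}

We record a companion bound for odd functions. Let $F$ be a $C^1$ function of two columns $u_j,u_k$ which is odd in $u_j$. Then
\begin{equation}\label{odd}
\E F^2\le\frac Cn\Lip(F)^2 .
\end{equation}
Indeed, $|F|\le\Lip(F)$. For regular $\sigma$, the block of $j$ contains an index $j'\notin\{j,k\}$. Changing the signs of the columns $j,j'$ of $h$ preserves $\nu_\xi$. So $F_\cP=0$, and (\ref{three}) applies.

\section{Proof of Proposition \ref{blocks}}\label{sec4}

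\subsection{The good set}
We use the following theorem of Brailovskaya and van Handel \cite[Theorem 2.7]{BvH}. Let $P=\E P+\sum_iP_i$ be a $d\times d$ Hermitian matrix, with independent centered Hermitian summands $P_i$. Let $P^G$ be the Gaussian matrix with the same mean and covariance. Put
$$v^2=\|\E(P-\E P)^2\|,\quad v_*^2=\sup_{|x|=|x'|=1}\E|\langle x,(P-\E P)x'\rangle|^2,\quad\bar R^2=\E\max_i\|P_i\|^2 .$$
If $\bar R(\log d)^3\lesssim v$, the expected Hausdorff distance between the spectra of $P$ and $P^G$ is $O(v_*\sqrt{\log d}+\bar R^{1/6}v^{5/6}\log d)$.

\begin{proof}[Proof of Lemma \ref{good}]
The Marchenko-Pastur and Bai-Yin theorems \cite{BS} give $\max_j|\sigma_j-\gamma_j|\to0$ in probability. For an entry $v_{11}$ of $V_n$, integration by parts gives $\E W'(v_{11})=0$ and $\E v_{11}W'(v_{11})=1$. Hence
\begin{equation}\label{score}
\E w'(v_{11})=\E v_{11}w'(v_{11})=0 .
\end{equation}
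Both $v_{11}$ and $w'(v_{11})$ are subgaussian. In particular, $\|Z\|\le C$ with probability tending to $1$.

Fix $J$, with center $x$ and length $\ell$, and put $z=x+\mathrm i\ell$. Define
$$\mathsf Y=\begin{pmatrix}0&Y\\Y^T&0\end{pmatrix},\quad\mathsf Z=\begin{pmatrix}0&Z\\Z^T&0\end{pmatrix},\quad G=(\mathsf Y-z)^{-1},\quad T=G\mathsf ZG^* .$$
The vectors $(u_j,r_j)/\sqrt2$ are eigenvectors of $\mathsf Y$ with eigenvalues $\sigma_j$, and $\Theta$ is the compression of $\mathsf Z$ to these vectors. Therefore
\begin{equation}\label{compress}
\|\Theta[J]\|\le4\ell^2\|T\| .
\end{equation}

First replace $(Y,Z)$ by Gaussian matrices with the same joint covariance. By (\ref{score}) they are independent. We have $\rho(t)\le C(\rho(x)+\sqrt{|t-x|})$ and $\mu(J)\asymp\ell(\rho(x)+\sqrt\ell)$. Since $x\ge a>0$, with probability tending to $1$,
$$\frac{\ell^2|G|^2}m\le\int\frac{\ell^2\,\mu(dt)}{(t-x)^2+\ell^2}+C\ell^2\le C\mu(J).$$
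Chevet's inequality \cite{LT} bounds $\E[\|T\|\mid Y]$ by $Cm^{-1/2}\|G\|\,|G|$. By Gaussian concentration, with probability tending to $1$,
$$\|T\|\le\beta:=C\ell^{-2}\sqrt{\mu(J)},$$
where $C$ does not depend on $J$.

To return to the true matrices, consider for real $t$
$$P(t)=\begin{pmatrix}t\mathsf Z&\mathsf Y-z\\\mathsf Y-\bar z&I\end{pmatrix}.$$
The Schur complement of $I$ is $(\mathsf Y-z)(tT-I)(\mathsf Y-\bar z)$. In the Gaussian model, $\|P(t)^{-1}\|$ is thus bounded uniformly in $n$ and in $|t|\le1/(2\beta)$, with probability tending to $1$. The quoted theorem applies to $P(t)$, with one summand for each entry of $V_n$. Its parameters are $v\asymp1$, $v_*=O(n^{-1/2})$ and $\bar R=O(\sqrt{\log n/n})$. Apply it on a fine finite net of values of $t$ and use $\|Z\|\le C$. With probability tending to $1$, the true $P(t)$ is then invertible for all $|t|\le1/(2\beta)$, and so $\|T\|\le2\beta$.

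We have found a set $\cG_0$, of probability at least $1/2$, on which $\max_j|\sigma_j-\gamma_j|\le\epsilon/2$, $\|Z\|\le C$, and $\|T\|\le2\beta$ for each $J$. Within distance $1$ of $\cG_0$, these quantities are Lipschitz in $Y$, uniformly in $n$. So the same bounds, doubled, hold on the closed $3\eta$-neighborhood $\cG$ of $\cG_0$, for some fixed $\eta>0$. With (\ref{compress}), this gives the stated properties of $\cG$. Finally, the logarithmic Sobolev inequality gives $\bbP(\dist(Y,\cG_0)>\eta)\le Ce^{-cn}$. We take for $\chi$ a mollified cutoff of this distance.
\end{proof}

\subsection{A Poincar\'e inequality on each orbit}
Fix $\xi$ with $\sigma$ regular, and fix $\cP=\cP(\sigma,\tau)$. Write $\nu=\nu_\xi$, $Y_h=Y(\xi h)$ and
$$H_\cG=\{h\in H:Y_h\in\cG\},\qquad\theta=\nu\{h:\chi(Y_h)\ne1\}.$$

\begin{lemma}[Orbit inequality]\label{orbit}
If $q$ is large enough, every $C^1$ function $\varphi$ on $H$ satisfies
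$$\Var_\nu\varphi\le\frac Cn\int_{H_\cG}|\nabla_H\varphi|^2\,d\nu+C\theta\sup\varphi^2 .$$
\end{lemma}

\begin{proof}
Until $q$ is chosen below, constants do not depend on $q$. Put $\mu_p=\mu(J_p)\ge c\delta^{3/2}$. The block $I_p$ contains all $j$ with $\gamma_j\in[a_p-3\delta/8,a_p-\delta/8]$. Hence
$$|I_p|\ge cn\mu_p .$$
Write $\Sigma=\bar\Sigma+\Delta$, where $\bar\Sigma$ equals $a_p$ on $I_p$. Then $\|\Delta\|\le2\delta$ and
$$Y_h=U(\bar\Sigma+h\Delta h^T)R^T .$$

We control $\Theta$ only on $H_\cG$, so we modify the potential elsewhere. We may assume $\nu(H_\cG)>0$, since otherwise $\theta=1$. For $g\in H_\cG$, let
$$\psi_g(h)=\Psi(Y_g)+\langle Z(Y_g),Y_h-Y_g\rangle-\frac\kappa2|Y_h-Y_g|^2,\qquad\psi=\sup_{g\in H_\cG}\psi_g .$$
By Taylor's formula, $\psi_g(h)\le\Psi(Y_h)$, with equality at $h=g$. Thus $\psi(h)=\Psi(Y_h)$ on $H_\cG$.

Since $|h\Delta h^T|$ does not depend on $h$, we can write $\psi_g(h)=\mathrm{const}+\langle M,h\Delta h^T\rangle$. Here $M$ is the block diagonal part of $g(\Theta(\xi g)+\kappa\Delta)g^T$. By Lemma \ref{good}, its $p$-th block has operator norm at most $C\sqrt{\mu_p}$. Along a geodesic $he^{tA}$, with $A=\diag(A_1,\dots,A_q)$, the second derivative of $h\Delta h^T$ is $h[A,[A,\Delta]]h^T$. The $p$-th block of this matrix has trace norm at most $8\delta|A_p|^2$. It follows that
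$$m\,|\nabla_H^2\psi_g(A,A)|\le Cn\delta\sum_p\sqrt{\mu_p}\,|A_p|^2\le C\delta^{1/4}\sum_p|I_p|\,|A_p|^2 .$$
The Ricci curvature of $H$ is $\sum_p\frac14(|I_p|-2)|A_p|^2$, see \cite{AGZ}. Choose $q$ so that $C\delta^{1/4}\le1/8$. Then $\mathrm{Ric}+m\nabla_H^2\psi_g\ge cn$ on all of $H$, for every $g\in H_\cG$.

This lower bound is preserved by the operation $\lambda^{-1}\log\sum_ie^{\lambda\psi_{g_i}}$, for $\lambda>0$ and finitely many $g_i$. The function $\psi$ is a uniform limit of such functions. By the Bakry-\'Emery criterion \cite{BGL}, the probability measure $\nu'\propto e^{-m\psi}dh$ satisfies a Poincar\'e inequality with constant $C/n$.

Apply it to $\varphi_0(h)=\chi(Y_h)\varphi(h)$, whose gradient vanishes outside $H_\cG$. With $\bar\varphi=\int\varphi_0\,d\nu'$, we obtain
$$\int_{H_\cG}(\varphi_0-\bar\varphi)^2\,d\nu'\le\frac Cn\int_{H_\cG}|\nabla_H\varphi_0|^2\,d\nu' .$$
On $H_\cG$ the measures $\nu'$ and $\nu$ are proportional, so the same inequality holds for $\nu$. Moreover, $\varphi=\varphi_0$ outside a set of $\nu$-measure $\theta$, and
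$$|\bar\varphi|\le\sup|\varphi|,\qquad|\nabla_H\varphi_0|\le|\nabla_H\varphi|+C\one_{\{\chi\ne1\}}\sup|\varphi| .$$
The lemma follows from $\Var_\nu\varphi\le\int(\varphi-\bar\varphi)^2d\nu$.
\end{proof}

\subsection{The three estimates}
Let $\bar{\mathcal E}=\int\mathcal E(\xi h)\,\nu(dh)$. It suffices to bound the orbit average of each term of (\ref{three}) by $C\bar{\mathcal E}$.

\medskip\noindent{\bf The variance.} Lemma \ref{orbit}, applied to $h\mapsto F(\xi h)$, gives $n\Var_\nu F\le C\bar{\mathcal E}$.

\medskip\noindent{\bf The gradient.} Let $\dot\xi=(\dot U,\dot R,\dot\sigma)$ be a unit tangent vector at $\xi$. Differentiating the definition of $F_\cP$, we get
$$dF_\cP(\dot\xi)=\int dF_{\xi h}(\dot\xi h)\,\nu(dh)-m\Cov_\nu(F,\varphi),\qquad\varphi(h)=\langle Z(Y_h),\dot Y_h\rangle,$$
where
$$\dot Y_h=\dot Uh\Sigma h^TR^T+Uh\dot\Sigma h^TR^T+Uh\Sigma h^T\dot R^T .$$
We have $|\dot Y_h|\le C$, so $|\varphi|\le C\sqrt n$ on $H$.

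Now differentiate $\varphi$ in a unit direction $A$ of $H$. The derivative of $Z(Y_h)$ has Hilbert-Schmidt norm at most $C$. Each term of the derivative of $\dot Y_h$ is a product of $A$, of one of $\dot U,\dot\Sigma,\dot R^T$, and of bounded operators. Its trace norm is therefore at most $C$. As $\|Z\|\le C_0$ on $\cG$, we get $|\nabla_H\varphi|\le C$ on $H_\cG$. Lemma \ref{orbit} gives $\Var_\nu\varphi\le C/n+Cn\theta$, and hence
$$m^2\Cov_\nu(F,\varphi)^2\le Cn\Var_\nu F+Cn^3\theta .$$
This proves $|\nabla F_\cP|^2\le C\bar{\mathcal E}$. We also note the crude bound $|\nabla F_\cP|^2\le Cn^3$.

\medskip\noindent{\bf A single rotation.} We may assume that $j$ and $k$ lie in different blocks. Let $M$ be the antisymmetric matrix such that $\langle M,A\rangle=\frac d{dt}F_\cP(\xi e^{tA})|_{t=0}$ for all antisymmetric $A$. Then $|M|\le\sqrt2\,|\nabla F_\cP(\xi)|$. By $H$-invariance,
$$(D_{jk}F_\cP)(\xi h)=\langle M,hE_{jk}h^T\rangle=2\langle h_k,Mh_j\rangle,$$
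where $h_j$ is the $j$-th column of $h$.

The measure $\nu$ is invariant under changing the signs of two columns of one block. So $\langle h_k,Mh_j\rangle$ is centered, and so is $\langle x,h_j\rangle$ for every fixed vector $x$. Apply Lemma \ref{orbit} to the latter function, with $x$ running over the rows of $M$. This gives
$$\int|Mh_j|^2\,d\nu\le C(n^{-1}+\theta)|M|^2,$$
and similarly for $h_k$. The squared gradient of $\langle h_k,Mh_j\rangle$ is at most $|Mh_j|^2+|Mh_k|^2$. A second application of the lemma yields
$$\int\langle h_k,Mh_j\rangle^2\,d\nu\le C(n^{-2}+\theta)|M|^2\le Cn^{-2}\bar{\mathcal E}+Cn^3\theta\le Cn^{-2}\bar{\mathcal E}.$$
This completes the proof of Proposition \ref{blocks}.\hfill$\square$

\section{Proof of Theorem \ref{th2}}\label{sec5}

We adapt the classical example of a poorly concentrated Lipschitz function on the discrete cube \cite{LT}. Let $d$ be the step of the progression. Define an integer matrix $Q$ and a random variable $\zeta$ by
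$$Q_{il}=\frac{(V_n)_{2i-1,l}-(V_n)_{2i,l}}d\quad(i\le n/2,\ l\le m),\qquad\zeta=\sum_l\Big(\sum_iQ_{il}\Big)^2 .$$
The $m$ summands of $\zeta$ are i.i.d. After division by $n$, they converge with all their moments to a positive multiple of $N^2$. By Lyapunov's theorem, the two events $\pm(\zeta-\E\zeta)\ge n^{3/2}$ have probabilities bounded away from zero.

We use the rigidity theorem of Pillai and Yin \cite{PY}. For bounded entries and $y\in(0,1)$, it provides bounded deterministic numbers $\bar\lambda_j$ such that, for each $\epsilon>0$ and with probability tending to $1$,
$$|\lambda_j-\bar\lambda_j|\le n^{-2/3+\epsilon}\min\{j,n+1-j\}^{-1/3}\quad\text{for all }j.$$
In particular $|\lambda-\bar\lambda|\le n^{-1/3}$ with probability tending to $1$. Let $\mathcal U_\pm$ be the set of all eigenmatrices of all outcomes for which this bound holds and $\pm(\zeta-\E\zeta)\ge n^{3/2}$. Then $\bbP(U_n\in\mathcal U_\pm)\ge c$.

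Take $U\in\mathcal U_+$ and $U'\in\mathcal U_-$, and mark with primes the quantities of the second outcome. The variable $\zeta$ is the sum of the entries of the integer matrix $QQ^T$, and $|k|\le k^2$ for integers. Also $QQ^T=md^{-2}DX_nD^T$, where the matrix $D$ of row differences has norm $\sqrt2$. Therefore
$$2n^{3/2}\le\zeta-\zeta'\le|QQ^T-Q'Q'^T|^2\le Cn^2|X_n-X_n'|^2 .$$
On the other hand, $|X_n-X_n'|\le C|U-U'|+2n^{-1/3}$. So $\dist(\mathcal U_+,\mathcal U_-)\ge cn^{-1/4}$. The function $F_n=\dist(\cdot,\mathcal U_-)$ is even and $1$-Lipschitz, and its variance is at least $cn^{-1/2}$.\hfill$\square$

\section{Nonlinear statistics and Convergence in the Skorokhod topology}\label{sec6}

We now prove Theorem \ref{th3}. Put $x_{ij}=\sqrt n\,u_{ij}$. The rows of $U$ are exchangeable, so $\E x_{ij}^2=1$. By (\ref{conc}), each moment of $x_{ij}$ is bounded uniformly in $i,j,n$. Given deterministic coefficients $|c_{ij}|\le1$, let
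$$S_f=\frac1n\sum_{i,j}c_{ij}f(x_{ij}),\qquad\bar S_f=S_f-\E S_f,\qquad v_n=\frac1{n^2}\sum_{i,j}c_{ij}^2 .$$
Then
\begin{equation}\label{gradS}
\frac1n|\nabla S_f|^2\le\frac1{n^2}\sum_{i,j}c_{ij}^2f'(x_{ij})^2 .
\end{equation}

\subsection{Tightness}
Let $G$ denote the right side of (\ref{gradS}). The Lipschitz constants of $\bar S_f$ and $\bar S_f^2$ are polynomial in $n$, so (\ref{PI}) gives
$$\E\bar S_f^2\le C\E G+o(n^{-4}),\qquad\E\bar S_f^4\le(\E\bar S_f^2)^2+C\E[\bar S_f^2G]+o(n^{-4}).$$
Hence $\E\bar S_f^4\le C\E G^2+o(n^{-4})\le Cv_n^2+o(n^{-4})$. Take for $c$ the indicator of a rectangle with corners on the grid of mesh $1/n$. The fourth moment of the corresponding increment of $B^{n,f}$ is at most $C$ times the squared area. Tightness follows from the criterion of Bickel and Wichura \cite[Theorem 3 and the remark after it]{BW}.

It remains to prove the following proposition, which gives the finite-dimensional limits.

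\begin{prop}[Central limit theorem]\label{clt}
Let $f$ be as in Theorem \ref{th3}, with $\E[(N^2-1)f(N)]=0$. If $v_n\to v$, then $\bar S_f$ converges in distribution to $\mathcal N(0,v\Var f(N))$.
\end{prop}

We first treat functions of the form
\begin{equation}\label{class}
f(x)=xg'(x)-g''(x),\qquad g\in C_c^\infty(\R)\text{ even},\qquad\E g''(N)=0 .
\end{equation}
Gaussian integration by parts gives $\E f(N)=\E f''(N)=0$ and $\E f'(N)g'(N)=\E f(N)^2$. Define the matrices
$$\Phi^f=\big(n^{-1/2}c_{ij}f'(x_{ij})\big),\qquad A^f=U^T\Phi^f,$$
and likewise $\Phi^g$ and $A^g$. By (\ref{Djk}), $D_{jk}S_f=A^f_{kj}-A^f_{jk}$. Each column of $\Phi^f$ is bounded, and is an odd $C$-Lipschitz function of the corresponding column of $U$. So (\ref{odd}) gives
\begin{equation}\label{Abound}
\E(A^f_{kj})^2\le C/n\quad(j\ne k),\qquad\E|(\Phi^f)^T\Phi^f|^2\le Cn,
\end{equation}
and the same holds for $g$.

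\subsection{Gaussian approximation on average}
For an integer $r$, split $[a,b]$ into consecutive intervals $J_1,\dots,J_r$ of $\mu$-measure $1/r$. Put
$$K_p=\{j:(p-1)/r<j/n\le p/r\},\qquad\omega_r=\max_p|J_p| .$$
Then $\omega_r\to0$ as $r\to\infty$, and $\sum_p|J_p|^2\le C\omega_r$. In the rest of the paper, $C$ does not depend on $r$ while $C_r$ may, and $o(1)$ refers to $n\to\infty$ with $r$ fixed.

\begin{lemma}[Averaged Gaussian rules]\label{gauss}
{\rm(a)} Let $\varphi:\R^4\to\R$ be continuous with polynomial growth, and let $\bar\varphi$ be its standard Gaussian mean. Then
$$\frac1{n^4}\sum_{i,l,j,k}\big|\E\varphi(x_{ij},x_{ik},x_{lj},x_{lk})-\bar\varphi\big|\to0 .$$
{\rm(b)} Under (\ref{class}),
$$\frac1n\sum_{j\ne k}\Big(\Big|\E A^f_{kj}A^g_{kj}-\frac{\E f(N)^2}{n^2}\sum_ic_{ij}^2\Big|+\big|\E A^f_{kj}A^g_{jk}\big|\Big)\to0 .$$
\end{lemma}

\begin{proof}
Let $H=\prod_pSO(K_p)$, and let $\xi^0=(U^0,R^0,\sigma)$ be a copy of $\xi$. Haar measure on $H$ satisfies a logarithmic Sobolev inequality with constant $Cr/n$, and hence Talagrand's transport inequality \cite{OV}. Combining the two with (\ref{Djk}), we bound the quadratic Wasserstein distance by
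$$\E\,\mathcal W_2(\nu_{\xi^0},\mathrm{Haar})^2\le\frac{Cr^2}{n^2}\,m^2\,\E\sum_p\sum_{j,k\in K_p}(\sigma_j-\sigma_k)^2\Theta_{jk}^2 .$$
By Lemma \ref{good}, outside an event of exponentially small probability, the $p$-th inner sum is at most $C|J_p|^2\cdot(n/r)\cdot(1/r)$. The right side is thus at most $Cn\omega_r$.

Given $\xi^0$, let $(h,h')$ be an optimal coupling of these two measures. Then $U=U^0h$ has the law of the eigenmatrix, $h'$ is Haar distributed and independent of $\xi^0$, and $\E|U-U^0h'|^2\le Cn\omega_r$.

Let $\Pi_p$ be the projection onto the columns of $U^0$ indexed by $K_p$. By exchangeability, its diagonal entries have mean $|K_p|/n$. The sum of all its entries lies in $[0,n]$, so its off-diagonal entries have mean $O(1/n)$. By (\ref{conc}), all entries are within $n^{-1/3}$ of their means, outside an event of probability $O(e^{-n^c})$. Such events are negligible below, since all variables have polynomially bounded moments.

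For $j\in K_p$, let $\varrho_j$ be distributed as the norm of a standard Gaussian vector in $\R^{K_p}$. We take these variables independent of each other and of everything else. Set
$$z_{ij}=\varrho_j\,(U^0h')_{ij}\,\Pi_p(i,i)^{-1/2},\qquad U'=(z_{ij}/\sqrt n).$$
Given $\xi^0$, each column of $z$ is a centered Gaussian vector with unit variances, and columns in different blocks are independent. Outside a negligible event, the correlations within a column are at most $C_rn^{-1/3}$ in absolute value, and $\|U'-U^0h'\|=o(1)$. In particular,
\begin{equation}\label{couple}
\E|U-U'|^2\le n\,(C\omega_r+o(1)).
\end{equation}

(a) By the moment bounds, we may take $\varphi$ bounded and Lipschitz. Replacing $x$ by $z$ costs $C\sqrt{\omega_r}+o(1)$. The quadruples with $i=l$, or with $j,k$ in one block, form a fraction at most $1/r+o(1)$. For the others, the four entries of $z$ are asymptotically independent standard Gaussians, uniformly in the indices. Let $r\to\infty$.

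(b) Mark with primes the matrices built from $U'$. For $f$ and for $g$,
$$A-A'=(U-U')^T\Phi+U'^T(\Phi-\Phi').$$
When $\|U'\|\le2$, this gives $|A-A'|^2\le C|U-U'|\,|\Phi^T\Phi|+C|U-U'|^2$. By (\ref{Abound}) and (\ref{couple}),
$$\E|A-A'|^2\le n\,(C\sqrt{\omega_r}+o(1)).$$
As $|A|\le C\sqrt n$, replacing $A$ by $A'$ in (b) costs $C\omega_r^{1/4}+o(1)$. Before doing so we discard the pairs in a common block, which contribute at most $C/r$ by (\ref{Abound}).

Let $j,k$ be in different blocks, and let $\E_0$ denote expectation given $\xi^0$. Since $\E f''(N)=0$, we have $\E_0[f'(z_{ij})z_{lj}]=0$ for all $i,l$. Thus $\E_0A'^f_{kj}A'^g_{jk}=0$. Next,
$$\E_0A'^f_{kj}A'^g_{kj}=\frac1{n^2}\sum_{i,l}c_{ij}c_{lj}\,\E_0[z_{ik}z_{lk}]\,\E_0[f'(z_{ij})g'(z_{lj})].$$
The terms $i=l$ give the stated main term. The Hermite expansions of $f'$ and $g'$ start in degree at least $3$. So each term with $i\ne l$ is at most $C_rn^{-4/3}$ in absolute value, and their total contribution is $o(1/n)$. Let $r\to\infty$.
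\end{proof}

\subsection{Proof of Proposition \ref{clt}}
Assume (\ref{class}). We use Stein's method with infinitesimal rotations, as Meckes \cite{Me} did for Haar measure. The weights of the rotations will be chosen to cancel the random factor $\sigma_j-\sigma_k$ in (\ref{Djk}).

Take $r$ divisible by $4$ and put $L=n/r$. Pair $K_{4l+1}$ with $K_{4l+3}$, and $K_{4l+2}$ with $K_{4l+4}$. Write $j\sim k$ if $j$ and $k$ lie in paired blocks. Let $\cG$ and $\chi$ be given by Lemma \ref{good} for the intervals $\hat J_l=J_{4l+1}\cup\dots\cup J_{4l+4}$ and $\epsilon=\frac14\min_p|J_p|$. On the event $\Omega=\{\max_j|\sigma_j-\gamma_j|\le\epsilon\}$, define for $j\sim k$
$$\alpha_{jk}=\frac1L\cdot\frac{\gamma_j-\gamma_k}{\sigma_j-\sigma_k}.$$
Paired blocks are separated by a third one, so the denominators are bounded away from zero. Also, $\max_{j\sim k}|L\alpha_{jk}-1|$ is bounded on $\Omega$ and tends to $0$ in probability. With sums over the pairs $j\sim k$, $j<k$, set
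\begin{gather*}
P=-\sum\alpha_{jk}D_{jk}^2S_g,\qquad Q=m\sum\alpha_{jk}\,D_{jk}\Psi\,D_{jk}S_g,\\
\Gamma=\sum\alpha_{jk}\,D_{jk}S_f\,D_{jk}S_g .
\end{gather*}
These functions are even, and are polynomially bounded in $n$ on $\Omega$.

For a $C^1$ function $G$, integration by parts gives $\E_\sigma D_{jk}G=m\,\E_\sigma[G\,D_{jk}\Psi]$. Apply this to $G=\alpha_{jk}e^{\mathrm it\bar S_f}D_{jk}S_g$, sum over the pairs, and integrate over $\Omega$. Replacing $\one_\Omega$ by $\chi$, we get
\begin{equation}\label{stein}
\E\big[\chi(P+Q)e^{\mathrm it\bar S_f}\big]=\mathrm it\,\E\big[\chi\Gamma e^{\mathrm it\bar S_f}\big]+o(1),
\end{equation}
uniformly for bounded $t$. We examine $P$, $Q$ and $\Gamma$ in turn. When we apply Proposition \ref{frames}, the terms containing $\nabla\chi$ are exponentially small.

\medskip\noindent{\bf The term $P$.} We claim that $\Var(\chi(P-S_f))\to0$. Summing now over ordered pairs, we have $P=\sum_{j\sim k}\alpha_{jk}p_{jk}$, where
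$$p_{jk}=\frac1n\sum_ic_{ij}\big[f(x_{ij})-(x_{ik}^2-1)g''(x_{ij})\big].$$
The derivatives in $\sigma$ contribute at most $C_rn^{-2}\sum_{j\ne k}p_{jk}^2$ to $n^{-1}|\nabla(P-S_f)|^2$. This tends to $0$ in mean by Lemma \ref{gauss}(a), since the bracket has Gaussian mean zero. The derivatives in $U$ contribute at most the average over $i,j$ of the square of
$$c_{ij}f'(x_{ij})\Big(\sum_{k\sim j}\alpha_{jk}-1\Big)-c_{ij}g'''(x_{ij})\sum_{k\sim j}\alpha_{jk}(x_{ik}^2-1)-2x_{ij}\sum_{k\sim j}\alpha_{jk}c_{ik}g''(x_{ik}).$$
By the moment bounds, we may replace $\alpha_{jk}$ by $1/L$. The first term is then $o(1)$. The other two sums are averages of functions with Gaussian mean zero. By Lemma \ref{gauss}(a), they tend to $0$ in $L^2$ on average over $i,j$. By the moment bounds, they also do so in $L^4$. The claim follows from Proposition \ref{frames}.

\medskip\noindent{\bf The term $Q$.} We claim that $\Var(\chi Q)\le C\omega_r+o(1)$. By (\ref{Djk}),
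$$Q=\langle U\Lambda,\Phi^g\rangle,\qquad\Lambda_{kj}=\frac{2m}L(\gamma_j-\gamma_k)\Theta_{jk}\one_{\{j\sim k\}} .$$
The matrix $\Lambda$ is block diagonal, with one block $\Lambda_l$ of size $O(n/r)$ for each $\hat J_l$. Up to the factor $2m/L$, this block consists of four submatrices of the commutator of $\Theta$ and $\diag(\gamma)$. On $\cG$ we therefore have
$$\|\Lambda_l\|\le Cr\cdot|\hat J_l|\cdot r^{-1/2}.$$
As the columns of $\Phi^g$ are bounded, it follows that $|\Lambda|^2+|\Phi^g\Lambda^T|^2\le Cn\omega_r$.

In a unit direction of $\cM$, the derivative of $Q$ is
$$\langle\dot U,\Phi^g\Lambda^T\rangle+\langle U\Lambda,\dot\Phi^g\rangle+\langle\dot\Lambda,A^g\rangle .$$
On $\cG$ we have $|\dot\Phi^g|\le C$, and also $|\dot\Theta|\le C$, because $Z$ is bounded in operator norm and Lipschitz. Hence
$$|\nabla Q|^2\le Cn\omega_r+Cr^2\sum_{j\sim k}(\gamma_j-\gamma_k)^2(A^g_{kj})^2 .$$
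By (\ref{Abound}), the last term has mean at most $Cn\sum_l|\hat J_l|^2\le Cn\omega_r$. Proposition \ref{frames}, whose constants do not depend on $r$, proves the claim.

\medskip\noindent{\bf The term $\Gamma$.} Since $|A^f|,|A^g|\le C\sqrt n$, the variable $\chi\Gamma$ differs by $o(1)$ in $L^1$ from
$$\Gamma_0=\frac1L\sum_{j\sim k}\big(A^f_{kj}A^g_{kj}-A^f_{kj}A^g_{jk}\big),$$
where the sum is over ordered pairs. The maps $U\mapsto A^f,A^g$ are $C\sqrt n$-Lipschitz. So $\Gamma_0$ is $C_r$-Lipschitz, and $\Var\Gamma_0\to0$ by Theorem \ref{th1}. Lemma \ref{gauss}(b) gives $\E\Gamma_0\to v\,\E f(N)^2$.

\medskip\noindent{\bf Conclusion.} Taking $t=0$ in (\ref{stein}) shows that $\E[\chi(P+Q)]\to0$. The two variance bounds then give
$$\E\big|\chi(P+Q)-\bar S_f\big|\le C\sqrt{\omega_r}+o(1).$$
Let $\phi_n(t)=\E e^{\mathrm it\bar S_f}$. By (\ref{stein}), uniformly for bounded $t$,
$$\big|\phi_n'(t)+t\,v\,\E f(N)^2\,\phi_n(t)\big|\le C\sqrt{\omega_r}+o(1).$$
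Since $r$ is arbitrary, the left side tends to $0$. Integrating, we get $\phi_n(t)\to\exp(-\frac12t^2v\,\E f(N)^2)$.

Finally, let $f$ be as in the proposition. Apart from a constant, its Hermite expansion contains only even degrees $d\ge4$. The expansion converges, together with its derivative, in Gaussian $L^2$. Each such Hermite polynomial $H_d$ equals $xg'-g''$ with $g=H_d/d$, and $\E g''(N)=0$. Cut $g$ off smoothly and evenly, and restore the condition $\E g''(N)=0$ by adding a small multiple of a fixed even test function. In this way we find functions $\tilde f$ of the form (\ref{class}) with $\E(f'(N)-\tilde f'(N))^2$ arbitrarily small. By (\ref{PI}), (\ref{gradS}) and Lemma \ref{gauss}(a),
$$\limsup_{n\to\infty}\Var(S_f-S_{\tilde f})\le C\,\E\big(f'(N)-\tilde f'(N)\big)^2 .$$
The Gaussian Poincar\'e inequality gives the same bound for $\Var(f(N)-\tilde f(N))$. This proves Proposition \ref{clt}, and with it Theorem \ref{th3}.\hfill$\square$

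\end{document}
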